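\documentclass{article}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem*{assum*}{Assumption}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\nunorm}[1]{\norm{#1}_{\ast}}
\newcommand{\maxnorm}[1]{\norm{#1}_{\max}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Thin}{\mathtt{Thin}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dis}{Dis}
\DeclareMathOperator{\supp}{supp}
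\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator*{\argmin}{argmin}

\title{Noisy Matrix Completion with Semi-Random Observations:\\ A Computational Threshold at $r^{3/2}$ Samples per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy completion of a bounded $n\times n$ matrix of rank $r$ in the semi-random model, where each entry is revealed independently with an unknown probability that is at least $p$ and may depend on the matrix.
Up to a logarithm, exhaustive search attains the mean squared error $r/(np)$ of uniform sampling. Known polynomial-time methods lose either the ratio $\kappa$ of the largest probability to $p$, or a further factor of $r$.
We give a polynomial-time algorithm that loses only $\min\{\kappa,\sqrt r\}$, with no logarithmic factor and no assumption on incoherence or conditioning. The algorithm decides whether to keep each location before seeing whether it was observed, and it ensures that the skipped locations have small operator discrepancy from the retained data.
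In the sparse regime, we prove a lower bound for low-degree estimators that matches our guarantee up to an absolute constant.
Together, these results place the computational threshold at $r^{3/2}$ guaranteed observations per row, although about $r$ suffice statistically, and $r$ suffice computationally when no extra entries are revealed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank matrix completion is well understood when the observed locations are uniformly random. If each entry of a bounded $n\times n$ matrix of rank $r$ is seen with probability $p$ and with constant noise, the minimax mean squared error has order $r/(np)$, and convex methods attain it~\cite{klt11,nw12,klopp15}.
In recommender systems and observational studies, however, the observation probabilities are uneven, unknown, and related to the values being estimated. One response is to impose structure on these probabilities~\cite{machen19,xyc24}. The \emph{semi-random model}~\cite{cg18,kllst24} imposes none, and asks only that every probability be at least $p$. The learner then has more data than under uniform sampling, but cannot tell which observations are the extra ones.

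The extra observations do essentially no statistical harm: exhaustive search over low-rank matrices still has error $O(r\log n/(np))$. Existing efficient methods do worse.
The guarantees for nuclear norm regularization~\cite{klopp14,klopp15} have order $\kappa r/(np)$ when the probabilities lie in $[p,\kappa p]$, and $\kappa$ may be as large as $1/p$.
To remove $\kappa$, earlier works reweight the data so that they resemble a uniform sample.
Cheng and Ge~\cite{cg18} treat noiseless incoherent matrices and need $np$ to grow as $r^6$. Kelner et al.~\cite{kllst24} obtain high accuracy in nearly linear time and allow noise, with $np$ polynomial in the rank and the incoherence.
Wang et al.~\cite{wwmc21} combine balancing weights with max norm and nuclear norm regularization, and obtain an error that decays as $(np)^{-1/2}$.
The best $\kappa$-free bound that we know how to assemble from earlier tools comes from spectral reweighting followed by a truncated SVD, as in~\cite{fnppw21}. It has order $r^2/(np)$.
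These results leave open what error is achievable in polynomial time. In particular, the number of guaranteed observations per row that an efficient algorithm needs is only known to lie between $r$ and $r^2$.

In this paper, we show that the answer is given by the rate
\begin{equation}
\label{eq:rate}
    \frac{r}{np}\,\min\{\kappa,\sqrt r\}.
\end{equation}
We design a polynomial-time algorithm that attains~\eqref{eq:rate} up to an absolute constant whenever $np\ge\log n$. We also prove that estimators of degree $k$ cannot improve on the minimum of~\eqref{eq:rate} and $1$ by more than a constant, provided $p\le k^{-2}r^{-11}$. This range allows both the rank and the degree to be powers of $n$. The threshold is therefore $np\asymp r^{3/2}$. The lower bound is a theorem about the low-degree model of computation~\cite{sw22}; for general polynomial-time algorithms it is evidence of hardness and not a proof. Semi-random changes are known to move thresholds in community detection~\cite{mpw16,bb20}, but we are not aware of an earlier result of this kind for matrix completion.

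Our starting point is the operator discrepancy that Xi, Yu and Chen~\cite{xyc23} introduced for offline policy evaluation. They show that a max norm estimator can be trusted on a target that the data do not cover, as long as \emph{some} reweighting of the observed support is close to that target in operator norm. Related inequalities appear in~\cite{hss14,ls13}.
Two difficulties arise when this idea is brought to our problem.
First, if the target is the whole matrix, the discrepancy of a sample of density $p$ has order at least $\sqrt{n/p}$, and this leads back to $r^2/(np)$. We therefore let the algorithm \emph{choose the target}. It splits the locations into a skipped part, whose discrepancy is far below $\sqrt{n/p}$, and a kept part, on which we use the randomness of the sample.
Second, the split depends on the sample, which could destroy that randomness. We avoid this by building the split online, committing to each location before looking at it.

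\section{Problem Setup}
\label{sec:setup}

\subsection{Matrix with Low-Rank Structure}

Let $M\in\R^{n\times n}$ be unknown, with $n\ge2$. We write $e=(i,j)\in[n]^2$ for a location. The noisy value at $e$ is $Y_e=M_e+\xi_e$. We use the following assumption throughout.

\begin{assum*}
The matrix $M$ has rank at most $r$ and entries in $[-1,1]$. The noise variables $\xi_e$ are independent and satisfy $\E\exp(s\xi_e)\le\exp(s^2/2)$ for all $s\in\R$.
\end{assum*}

This covers standard Gaussian noise, as well as binary responses $Y_e\in\{\pm1\}$ with mean $M_e$. Nothing is assumed about the singular values or singular vectors of $M$. The error of an estimator $\widehat M$ is
\[
    \mse(\widehat M)\coloneqq n^{-2}\,\E\fnorm{\widehat M-M}^2 .
\]

\subsection{Semi-Random Dataset}

The dataset consists of a set $\Omega\subseteq[n]^2$ and the values $(Y_e)_{e\in\Omega}$. Each location $e$ belongs to $\Omega$ with probability $p_e$, independently of the other locations and of the noise, where
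\[
    p\le p_e\le\kappa p .
\]
The learner knows $r$ and $p$. It knows neither $\kappa$ nor the $p_e$, which may depend on $M$ in any way. The choice $\kappa=1/p$ removes the upper bound and gives the model of~\cite{kllst24}. Cheng and Ge~\cite{cg18} also allow a stronger adversary that adds entries after seeing a realized uniform sample; we do not treat that variant.

The statistical benchmark follows from a standard covering argument, which we include in Appendix~\ref{appen:benchmark}.

\begin{prop}
\label{prop:benchmark}
For every $\kappa$, least squares over a finite net of the bounded rank-$r$ matrices satisfies $\mse\lesssim r\log n/(np)$.
\end{prop}

\subsection{Notation and Operator Discrepancy}

The symbols $C,C_0$ denote absolute constants, and $\lesssim$ hides such a constant. We write $\opnorm{X}$, $\nunorm X$, $\fnorm X$ and $\norm X_\infty$ for the operator, nuclear, Frobenius and entrywise maximum norms, and $\circ$ for the entrywise product. For $B\subseteq[n]^2$, let $\one_B$ be its indicator matrix, let $\norm X_B^2=\sum_{e\in B}X_e^2$, and let $\deg(B)$ be the largest number of elements of $B$ in one row or one column.

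The max norm is $\maxnorm X=\min_{X=UV^\top}\norm U_{2\to\infty}\norm V_{2\to\infty}$, where $\norm{\cdot}_{2\to\infty}$ is the largest Euclidean norm of a row~\cite{ss05}. We need two of its properties:
\begin{equation}
\label{eq:maxnorm}
    \maxnorm X\le\sqrt{\operatorname{rank}(X)}\,\norm X_\infty,
    \qquad
    \nunorm{X\circ X'}\le\maxnorm X\nunorm{X'} .
\end{equation}
The first is \cite[Lemma 4.2]{lmss07}. For the second, it suffices to take $X'=xy^\top$ with unit vectors $x,y$. Then $X\circ X'=(\operatorname{diag}(x)U)(\operatorname{diag}(y)V)^\top$, and the two factors have Frobenius norms at most $\norm U_{2\to\infty}$ and $\norm V_{2\to\infty}$.

We use an unnormalized version of the discrepancy of~\cite{xyc23}, with a cap on the weights.

\begin{defn}[Operator discrepancy]
For a support $\Gamma\subseteq[n]^2$ and a target $B\subseteq[n]^2$, let
\[
    \dis(\Gamma,B)\coloneqq\min\big\{\opnorm{g-\one_B}:\ \supp(g)\subseteq\Gamma,\ \ 0\le g_e\le1/p\ \text{ for all }e\big\}.
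\]
\end{defn}

Let $g$ be the minimizer, and write $\norm\Delta_B^2=\ip{g,\Delta\circ\Delta}+\ip{\one_B-g,\Delta\circ\Delta}$. Duality of the operator and nuclear norms, together with~\eqref{eq:maxnorm}, gives for every matrix $\Delta$
\begin{equation}
\label{eq:transfer}
    \norm\Delta_B^2\le\frac1p\norm\Delta_\Gamma^2+\dis(\Gamma,B)\,\maxnorm\Delta\nunorm\Delta .
\end{equation}
Thus a small error on $\Gamma$ transfers to $B$ even if the two sets are disjoint, as they will be in our algorithm.

\section{Algorithm}
\label{sec:algo}

Our algorithm has a thinning stage and an estimation stage. The thinning stage uses $\Omega$ but none of the observed values. Given a rate $q\le1/16$, it selects a set $\K$ of \emph{kept} locations, and only the observations in $\Gamma=\K\cap\Omega$ are retained. Its aim is to make the matrix
\begin{equation}
\label{eq:S}
    S=\one_\Gamma-q\,\one_{\K^c}
\end{equation}
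small in operator norm, so that each retained observation stands in for about $1/q$ skipped locations.

We build $S$ one entry at a time, starting from zero. The construction is guided by the barrier potential of Batson, Spielman and Srivastava~\cite{bss12}, in the regularized form of~\cite{alo15}; barrier methods also underlie the reweighting in~\cite{cg18}. Define
\begin{equation}
\label{eq:potential}
    \mathcal D(S)=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},
    \qquad
    \Phi(S)=\min_{u>\opnorm S}\Big\{u+q\Tr\big(uI-\mathcal D(S)\big)^{-1}\Big\}.
\end{equation}
At the minimizing $u$, set $R=(uI-\mathcal D(S))^{-1}$ and $W=qR^2$. Both are positive definite, and the first-order condition reads $\Tr W=1$. For $e=(i,j)$, put $j'=n+j$ and
\begin{equation}
\label{eq:scores}
    c_e=2W_{ij'},\qquad b_e=4\big(W_{ii}R_{j'j'}+W_{j'j'}R_{ii}\big).
\end{equation}
Here $c_e$ is the derivative of $\Phi$ in the entry $e$, and $b_e$ bounds the second-order term. We keep a location when these numbers certify that finding an observation there would not raise the potential.

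The estimation stage solves the convex program
\begin{equation}
\label{eq:program}
\begin{split}
    \widehat M\in\argmin_{X\in\R^{n\times n}}\ &\tfrac12\norm{Y-X}_\Gamma^2+\lambda\nunorm X\\
    \text{s.t. }\ &\norm X_\infty\le1,\quad\maxnorm X\le\sqrt r,
\end{split}
\end{equation}
with $\lambda=C_0(\sqrt{\deg(\Gamma)}+\sqrt{\log n})$ for a sufficiently large $C_0$. Programs that combine these two norms appear in~\cite{fltz18,wwmc21}.

\begin{algorithm}[ht]
\SetAlgoLined
\KwData{set $\Omega$, values $(Y_e)_{e\in\Omega}$, rank $r$, probability floor $p$.}
\KwResult{estimator $\widehat M$.}
$q\gets p\sqrt r$ and $\K\gets[n]^2$.\\
\If{$\deg(\Omega)>16qn$}{
  $S\gets0$ and $\K\gets\emptyset$.\\
  \For{each $e\in[n]^2$, in uniformly random order}{
    Compute $c_e$ and $b_e$ from the current $S$ by~\eqref{eq:scores}.\\
    \eIf{$c_e+b_e\le0$}{
      Keep: add $e$ to $\K$, and set $S_e\gets\one\{e\in\Omega\}$.
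    }{
      Skip: set $S_e\gets-q$.
    }
  }
}
Output the solution of~\eqref{eq:program} with $\Gamma=\K\cap\Omega$.
\caption{Matrix Completion with Predictable Thinning\label{alg:main}}
\end{algorithm}

We refer to the body of the outer conditional as $\Thin(\Omega,q)$. Since $\deg(\Omega)\le n$, it is invoked only when $q<1/16$. The algorithm performs $n^2$ eigendecompositions and one-dimensional searches and solves one semidefinite program, so it runs in polynomial time. The proofs note the numerical accuracy that suffices.

\section{Analysis}
\label{sec:analysis}

We first analyze the thinning stage for a fixed $\Omega$, and then bring in the randomness of the sample to bound the estimation error.

\subsection{Thinning an arbitrary sample}

The following guarantee requires nothing of $\Omega$. Its proof has two steps. We show that keeping a location never increases $\Phi$, and that skipping it costs at most $2qb_e$. We then sum these costs along the random order. The details are in Appendix~\ref{appen:thinning}.

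\begin{thm}[Thinning]
\label{thm:thinning}
Fix any $\Omega\subseteq[n]^2$ and $p\le q\le1/16$. The final matrix $S$ of $\Thin(\Omega,q)$ satisfies $\E\opnorm S^2\le Cqn$, where the expectation is over the order. Consequently,
\begin{equation}
\label{eq:thinning}
    \E\deg(\Gamma)\le Cqn
    \qquad\text{and}\qquad
    \E\dis(\Gamma,\K^c)^2\le Cn/q .
\end{equation}
\end{thm}

The discrepancy in~\eqref{eq:thinning} is that of a uniform sample of density $q$, even though $\Omega$ may contain far fewer than $qn^2$ locations. This is possible because the target adapts to the sample: where observations are scarce, few locations are skipped.

\subsection{Estimation error}

Inequality~\eqref{eq:transfer} controls the error on the skipped locations. For the kept locations we use the way in which they were chosen.

\begin{defn}[Predictable set]
Let $e_1,\dots,e_{n^2}$ be an ordering of $[n]^2$ that is independent of the data. A random set $\K$ is predictable if, for each $t$, the event $e_t\in\K$ is determined by the ordering and by $\Omega\cap\{e_1,\dots,e_{t-1}\}$.
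\end{defn}

The output of $\Thin$ is predictable, and so is $[n]^2$. Each location in a predictable set is still observed with probability at least $p$ at the moment it is chosen. The next lemma, proved in Appendix~\ref{appen:predictable}, turns this into a uniform statement. It extends the restricted strong convexity of~\cite{nw12,klopp14} to adaptively chosen sets.

\begin{lem}
\label{lem:predictable}
Suppose $np\ge\log n$ and $\K$ is predictable. For $a>0$, define
\[
    Z_\K(a)=\sup\Big\{\norm\Delta_\K^2-\frac2p\norm\Delta_{\K\cap\Omega}^2:\ \norm\Delta_\infty\le2,\ \nunorm\Delta\le a\Big\}.
\]
Then $\big(\E Z_\K(a)^4\big)^{1/4}\le Ca\sqrt{n/p}$.
\end{lem}

The max norm does not appear in this bound, so the kept locations do not incur the factor $\maxnorm\Delta\le2\sqrt r$ present in~\eqref{eq:transfer}. Combining the two parts gives our main guarantee, whose proof is in Appendix~\ref{appen:upper}.

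\begin{thm}[Upper bound]
\label{thm:upper}
Suppose $np\ge\log n$. The output of Algorithm~\ref{alg:main} satisfies
\[
    \mse(\widehat M)\le C\,\frac{r}{np}\,\min\{\kappa,\sqrt r\}.
\]
In particular, $\mse(\widehat M)\le Cr^{3/2}/(np)$ for arbitrary probabilities $p_e\ge p$.
\end{thm}

The exponent $3/2$ comes from a tradeoff. Thinning at rate $q$ leads to an error of order
\begin{equation}
\label{eq:tradeoff}
    \frac{rq}{np^2}+\frac{r^2}{nq}.
\end{equation}
The first term is the noise carried by the retained observations, and the second is the cost of extrapolating to the skipped locations. Making the data resemble a uniform sample of density $p$ corresponds to $q=p$ and gives $r^2/(np)$. The two terms balance at $q=p\sqrt r$.

\subsection{Examples}

\subsubsection{Self-selected ratings}
Suppose that every entry with $M_e\ge1/2$ is revealed, and every other entry is revealed with probability $p$, so that $\kappa=1/p$. Take $r=n^{1/5}$ and $np=n^{1/3}$. The earlier bounds $\kappa r/(np)$ and $r^2/(np)$ both diverge, whereas Theorem~\ref{thm:upper} gives error $O(n^{-1/30})$. The algorithm is not told the selection rule.

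\subsubsection{Bounded rank or bounded heterogeneity}
If either $r$ or $\kappa$ is bounded, Theorem~\ref{thm:upper} gives $O(r/(np))$. This matches the minimax lower bound for uniform sampling~\cite{klt11,klopp15} up to a constant.

\section{A Matching Low-Degree Lower Bound}
\label{sec:lower}

In this section, we show that both terms of~\eqref{eq:tradeoff} reflect obstacles to efficient estimation. We say that an estimator has \emph{degree at most $k$} if each of its entries is a sum of functions, each depending on the data at no more than $k$ locations. This includes all polynomials of degree $k$ in the observation indicators and the observed values. Polynomials of logarithmic degree capture standard spectral and message passing methods, and their failure is the usual evidence of hardness for planted problems~\cite{sw22,sohnwein25}, although the heuristic has known exceptions~\cite{bhjk25}.

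The hard instance hides a block on a fraction $\rho$ of the rows and columns. On this block, $M=(A+B)/2$ for two independent random sign matrices $A$ and $B$ of rank at most $r/2$. Outside the block, $M$ vanishes and the observation probability is some $\bar p\ge p$. Inside the block, the extra observations are placed where $A_e=-B_e$, that is, on the zeros of $M$.

The block can then be found in two ways. The observed \emph{values} are correlated with $A+B$, which has about $r$ singular values, and they reveal the block spectrally when $\rho^2\gtrsim r\bar p/(np^2)$. The observed \emph{locations} are correlated with $A\circ B$, which has about $r^2$ singular values, and they reveal it when $\rho^2\gtrsim r^2/(n\bar p)$. These are the two terms of~\eqref{eq:tradeoff} with $q=\bar p$. Up to constants, they are also the Kesten--Stigum conditions for this instance viewed as a labeled stochastic block model~\cite{hlm12}.

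To prove that low-degree estimators can do nothing better, we use the dual certificate method of Sohn and Wein~\cite{sohnwein25} and then count graphs. The complete proof is in Appendix~\ref{appen:lower}.

\begin{thm}[Lower bound]
\label{thm:lower}
Let $r\ge2$, $\kappa\ge1$, $k\ge1$ and $p\le k^{-2}r^{-11}$. There is a distribution over instances of the model in Section~\ref{sec:setup}, with responses $Y_e\in\{\pm1\}$, under which every estimator of degree at most $k$ satisfies
\[
    \mse(\widehat M)\ge\min\Big\{\frac1{16},\ \frac{1}{2048}\cdot\frac{r}{np}\,\min\{\kappa,\sqrt r\}\Big\}.
\]
\end{thm}

The error here is averaged over the instance, and the estimator may depend on the distribution. Theorem~\ref{thm:lower} shows that, for low-degree estimators, the factor $\kappa$ in the classical bounds is necessary until $\kappa$ reaches $\sqrt r$. Theorem~\ref{thm:upper} shows that further heterogeneity costs nothing. Substituting into Proposition~\ref{prop:benchmark} and these two theorems gives the threshold.

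\begin{corollary}
Fix $0<a\le1/25$ and $1<b\le2$. Let $r=\lfloor n^a\rfloor$, $np=r^b$ and $\kappa=1/p$, and let $n\to\infty$. Exhaustive search has vanishing error. If $b>3/2$, so does Algorithm~\ref{alg:main}. If $b<3/2$, then for large $n$ every estimator of degree at most $n^{1/4}$ has error at least $1/16$ on some instance.
\end{corollary}

\section{Conclusion}

We have given a polynomial-time algorithm for noisy semi-random matrix completion with error $r\min\{\kappa,\sqrt r\}/(np)$, and a low-degree lower bound of the same order. The algorithm applies the operator discrepancy to a target of its own choosing, and it makes that choice without using up the randomness of the sample. Three questions remain: whether the lower bound follows from a standard hardness assumption, how far the condition $p\le k^{-2}r^{-11}$ can be relaxed, and whether an adversary that sees the realized sample can push the threshold above $r^{3/2}$.

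\begin{thebibliography}{99}
\small
\bibitem{alo15} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.
\bibitem{bvh16} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 2016.
\bibitem{bss12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 2012.
\bibitem{bb20} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{bhjk25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem{cg18} Y.~Cheng and R.~Ge. Non-convex matrix completion against a semi-random adversary. \emph{COLT}, 2018.
\bibitem{fltz18} E.~Fang, H.~Liu, K.-C.~Toh and W.-X.~Zhou. Max-norm optimization for robust matrix recovery. \emph{Mathematical Programming}, 2018.
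\bibitem{fnppw21} S.~Foucart, D.~Needell, R.~Pathak, Y.~Plan and M.~Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. \emph{IEEE Transactions on Information Theory}, 2021.
\bibitem{hss14} E.~Heiman, G.~Schechtman and A.~Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures \& Algorithms}, 2014.
\bibitem{hlm12} S.~Heimlicher, M.~Lelarge and L.~Massouli\'e. Community detection in the labelled stochastic block model. arXiv preprint, 2012.
\bibitem{hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.
\bibitem{kllst24} J.~Kelner, J.~Li, A.~Liu, A.~Sidford and K.~Tian. Semi-random matrix completion via flow-based adaptive reweighting. \emph{NeurIPS}, 2024.
\bibitem{klopp14} O.~Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, 2014.
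\bibitem{klopp15} O.~Klopp. Matrix completion by singular value thresholding: sharp bounds. \emph{Electronic Journal of Statistics}, 2015.
\bibitem{klt11} V.~Koltchinskii, K.~Lounici and A.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Annals of Statistics}, 2011.
\bibitem{ls13} T.~Lee and A.~Shraibman. Matrix completion from any given set of observations. \emph{NeurIPS}, 2013.
\bibitem{lmss07} N.~Linial, S.~Mendelson, G.~Schechtman and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 2007.
\bibitem{machen19} W.~Ma and G.~Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. \emph{NeurIPS}, 2019.
\bibitem{mpw16} A.~Moitra, W.~Perry and A.~Wein. How robust are reconstruction thresholds for community detection? \emph{STOC}, 2016.
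\bibitem{nw12} S.~Negahban and M.~Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{Journal of Machine Learning Research}, 2012.
\bibitem{sw22} T.~Schramm and A.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 2022.
\bibitem{sohnwein25} Y.~Sohn and A.~Wein. Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}, 2025.
\bibitem{ss05} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. \emph{COLT}, 2005.
\bibitem{talagrand14} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wwmc21} J.~Wang, R.~K.~W.~Wong, X.~Mao and K.~C.~G.~Chan. Matrix completion with model-free weighting. \emph{ICML}, 2021.
\bibitem{xyc23} X.~Xi, C.~L.~Yu and Y.~Chen. Matrix estimation for offline reinforcement learning with low-rank structure. arXiv preprint, May 2023.
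\bibitem{xyc24} X.~Xi, C.~L.~Yu and Y.~Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184, 2024.
\end{thebibliography}

\newpage
\appendix

\section{Proofs}

We write $\norm{\cdot}_{L^m}$ for moment norms of random variables. For a bounded set $\mathcal T\subset\R^N$ containing $0$, let $\rad(\mathcal T)=\sup_{t\in\mathcal T}\norm t_2$ and $w(\mathcal T)=\E\sup_{t\in\mathcal T}\ip{G,t}$, where $G$ is standard Gaussian. Note that $\rad(\mathcal T)\le\sqrt{2\pi}\,w(\mathcal T)$. We use three known facts.

\begin{fact}[Talagrand's comparison theorem~\cite{talagrand14}; see {\cite[Section 8.6]{vershynin18}}]
\label{fact:comparison}
Suppose a random vector $\zeta$ satisfies $\E\exp\ip{\zeta,t}\le\exp(\norm t_2^2/2)$ for all $t\in\R^N$. For each $y\ge0$, with probability at least $1-2\exp(-y^2)$,
\[
    \sup_{t\in\mathcal T}|\ip{\zeta,t}|\le C\big(w(\mathcal T)+y\rad(\mathcal T)\big).
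\]
In particular, the $L^4$ norm of this supremum is $O(w(\mathcal T))$.
\end{fact}

\begin{fact}[{\cite[Theorem 3.1]{bvh16}}]
\label{fact:bvh}
For a fixed $B\subseteq[n]^2$ and a standard Gaussian matrix $G$, we have $\E\opnorm{\one_B\circ G}\le C(\sqrt{\deg(B)}+\sqrt{\log n})$.
\end{fact}

\begin{fact}
\label{fact:degree}
Suppose $B$ contains each location independently with probability at most $\mu/n$, or is a uniformly random set of $\mu n$ locations. Then $\norm{\deg(B)}_{L^2}\lesssim\mu+\log n$.
\end{fact}

Indeed, the count $N$ in any row or column satisfies $\E\exp(N)\le\exp(2\mu)$, using \cite[Theorem 4]{hoeffding63} in the second case. Hence $\Prob(\deg(B)\ge2\mu+\log(2n)+y)\le\exp(-y)$.

\subsection{Proof of Theorem~\ref{thm:thinning}}
\label{appen:thinning}

We begin with the effect of changing one entry.

\begin{lem}
\label{lem:step}
Let $S'$ be obtained from $S$ by adding $s$ to the entry $e=(i,j)$. If $|s|\sqrt{R_{ii}R_{j'j'}}\le1/4$, then $\Phi(S')\le\Phi(S)+sc_e+s^2b_e$.
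\end{lem}

\begin{proof}
Let $J$ be the symmetric matrix with ones at $(i,j')$ and $(j',i)$ and zeros elsewhere, and let $N=sR^{1/2}JR^{1/2}$. Then $\opnorm N\le2|s|\sqrt{R_{ii}R_{j'j'}}\le1/2$. With $u$ the minimizer for $S$, we have
\[
    uI-\mathcal D(S')=R^{-1/2}(I-N)R^{-1/2}\succ0 .
\]
The largest eigenvalue of $\mathcal D(S')$ is $\opnorm{S'}$, so the same $u$ is admissible for $S'$. Since $(I-N)^{-1}\preceq I+N+2N^2$,
\[
    \Phi(S')\le u+q\Tr\big(R(I-N)^{-1}\big)\le\Phi(S)+s\Tr(WJ)+2s^2\Tr(WJRJ).
\]
Here $\Tr(WJ)=c_e$ and
\[
    \Tr(WJRJ)=W_{ii}R_{j'j'}+W_{j'j'}R_{ii}+2W_{ij'}R_{ij'}\le2\big(W_{ii}R_{j'j'}+W_{j'j'}R_{ii}\big)=b_e/2,
\]
where we used $W_{ij'}^2\le W_{ii}W_{j'j'}$, $R_{ij'}^2\le R_{ii}R_{j'j'}$ and the AM--GM inequality.
\end{proof}

\paragraph{One step.} Suppose $e$ is kept. Then
\[
    8\sqrt{W_{ii}W_{j'j'}R_{ii}R_{j'j'}}\le b_e\le|c_e|\le2\sqrt{W_{ii}W_{j'j'}},
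\]
so $\sqrt{R_{ii}R_{j'j'}}\le1/4$. Lemma~\ref{lem:step} applies with either value $s\in\{0,1\}$, and $\Phi$ does not increase.

Suppose $e$ is skipped, so that $-c_e<b_e$. From $q\Tr R^2\le1$ we get $\opnorm R\le q^{-1/2}$, and therefore $q\sqrt{R_{ii}R_{j'j'}}\le\sqrt q\le1/4$. Lemma~\ref{lem:step} with $s=-q$ shows that $\Phi$ increases by at most $-qc_e+q^2b_e\le2qb_e$.

Index the steps by the number $m=n^2,\dots,1$ of locations unvisited at the start of the step. Let $U_m$ be the set of these locations, and let $z_m=2qb_e$ for the location $e$ visited at that step. We have $\Phi(0)=2\sqrt{2qn}$ and $\opnorm S\le\Phi(S)$, so the final matrix satisfies
\begin{equation}
\label{eq:sumz}
    \opnorm S\le2\sqrt{2qn}+\sum_mz_m .
\end{equation}
Also $0\le z_m\le8q\opnorm R\Tr W\le8\sqrt q$.

\paragraph{Summing the costs.} For each row $i$, the Cauchy--Schwarz inequality gives
\[
    \sum_{j:(i,j)\in U_m}R_{j'j'}\le\sqrt{\deg(U_m)\Tr R^2}\le\sqrt{\deg(U_m)/q},
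\]
and the same holds for columns. Since $\Tr W\le1$, it follows that $\sum_{e\in U_m}b_e\le4\sqrt{\deg(U_m)/q}$. Given the earlier steps, the next location is uniform on $U_m$. Hence the conditional mean $\bar z_m$ of $z_m$ satisfies
\[
    \bar z_m\le8\sqrt{q\deg(U_m)}/m .
\]
The set $U_m$ is a uniformly random set of size $m$. By Fact~\ref{fact:degree} and the triangle inequality in $L^2$,
\[
    \Big\lVert\sum_m\bar z_m\Big\rVert_{L^2}\lesssim\sqrt q\sum_{m=1}^{n^2}\frac{\sqrt{m/n}+\sqrt{\log n}}{m}\lesssim\sqrt q\,\big(\sqrt n+\log^{3/2}n\big)\lesssim\sqrt{qn}.
\]
The differences $z_m-\bar z_m$ are martingale increments, so
\[
    \E\Big(\sum_m(z_m-\bar z_m)\Big)^2\le\sum_m\E z_m^2\le8\sqrt q\;\E\sum_m\bar z_m\lesssim qn .
\]
Together with~\eqref{eq:sumz}, these bounds give $\E\opnorm S^2\lesssim qn$.

The final matrix is~\eqref{eq:S}. Each of its rows and columns has Euclidean norm at most $\opnorm S$, so $\deg(\Gamma)\le\opnorm S^2$. The weights $g=\one_\Gamma/q$ are admissible because $q\ge p$, so $\dis(\Gamma,\K^c)\le\opnorm S/q$. This proves~\eqref{eq:thinning}. \qed

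\medskip
The minimization in~\eqref{eq:potential} need not be exact. Any $u$ that exceeds the minimizer by at most $\sqrt q/n^2$ still has $\Tr W\le1$, and it adds at most $\sqrt q/n^2$ to the cost of a step.

\subsection{Proof of Lemma~\ref{lem:predictable}}
\label{appen:predictable}

The usual symmetrization argument is unavailable because $\K$ depends on $\Omega$. We instead generate the sample by repeated halving. If $p=1$, then $Z_\K(a)=0$. Otherwise, let $L\ge1$ be the integer with $p/2<2^{-L}\le p$. Take independent uniform signs $\epsilon_e^\ell$ for $e\in[n]^2$ and $\ell\in[L]$, and set
\[
    \Omega^0=[n]^2,\qquad\Omega^\ell=\{e\in\Omega^{\ell-1}:\epsilon_e^\ell=1\}.
\]
Let $\Omega'$ contain each $e$ independently with probability $(p_e-2^{-L})/(1-2^{-L})$. Then $\Omega^L\cup\Omega'$ has the law of $\Omega$, and we identify the two.

We have $(2/p)\one_\Omega\ge2^L\one_{\Omega^L}$ entrywise, and by telescoping,
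\[
    1-2^L\one\{e\in\Omega^L\}=-\sum_{\ell=1}^L2^{\ell-1}\epsilon_e^\ell\,\one\{e\in\Omega^{\ell-1}\}.
\]
Therefore $0\le Z_\K(a)\le\sum_\ell2^{\ell-1}Z_\ell$, where
\[
    Z_\ell=\sup\Big\{\Big|\sum_{e\in\Omega^{\ell-1}}\epsilon_e^\ell\,\one\{e\in\K\}\,\Delta_e^2\Big|:\ \norm\Delta_\infty\le2,\ \nunorm\Delta\le a\Big\}.
\]

Fix $\ell$. Condition on the ordering, on $\Omega'$, and on all signs at levels other than $\ell$. This fixes $\Omega^{\ell-1}$, and whether $e\in\Omega$ is now a function of $\epsilon^\ell_e$ alone. By predictability, $\one\{e\in\K\}$ depends only on the signs $\epsilon^\ell$ at earlier locations. Thus $\zeta_e=\epsilon_e^\ell\one\{e\in\K\}$ is a martingale difference sequence bounded by one, and $\E\exp\ip{\zeta,t}\le\exp(\norm t_2^2/2)$ for all $t$.

We apply Fact~\ref{fact:comparison} to $\mathcal T=\{\one_{\Omega^{\ell-1}}\circ\Delta\circ\Delta\}$, with $\Delta$ ranging as above. The map $x\mapsto x^2$ is $4$-Lipschitz on $[-2,2]$. By the Sudakov--Fernique inequality and Fact~\ref{fact:bvh},
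\[
    w(\mathcal T)\le4\,\E_G\sup_{\nunorm\Delta\le a}\ip{\one_{\Omega^{\ell-1}}\circ G,\Delta}\lesssim a\big(\sqrt{\deg(\Omega^{\ell-1})}+\sqrt{\log n}\big).
\]
The right-hand side therefore bounds the conditional $L^4$ norm of $Z_\ell$ up to a constant. We remove the conditioning using Fact~\ref{fact:degree} and $n2^{-\ell}\ge np/2\ge(\log n)/2$, which gives $\norm{Z_\ell}_{L^4}\lesssim a\sqrt{n2^{-\ell}}$. Finally,
\[
    \norm{Z_\K(a)}_{L^4}\lesssim a\sqrt n\sum_{\ell=1}^L2^{\ell/2}\lesssim a\sqrt{n/p},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{appen:upper}

Let $\Delta=\widehat M-M$. By~\eqref{eq:maxnorm}, $M$ is feasible for~\eqref{eq:program}. Hence $\norm\Delta_\infty\le2$ and $\maxnorm\Delta\le2\sqrt r$.

\paragraph{Error on the retained observations.} The set $\Gamma$ is independent of the noise. Conditionally on $\Gamma$, apply Facts~\ref{fact:comparison} and~\ref{fact:bvh} to $\mathcal T=\{\one_\Gamma\circ xx'^\top:\norm x_2,\norm{x'}_2\le1\}$, which has radius at most one. For $C_0$ large enough, the event
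\[
    \mathcal E=\{\opnorm{\one_\Gamma\circ\xi}\le\lambda/2\}
\]
has probability at least $1-2n^{-2}$.

We now use the standard decomposition for nuclear norm penalties~\cite{nw12}. Let $\Delta_2$ be obtained by projecting $\Delta$ onto the orthogonal complements of the column and row spaces of $M$, and let $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2r$ and $\nunorm{\Delta_1}\le\sqrt{2r}\fnorm\Delta$. Moreover,
\[
    \nunorm{M+\Delta}\ge\nunorm M+\nunorm{\Delta_2}-\nunorm{\Delta_1}\ge\nunorm M+\nunorm\Delta-2\nunorm{\Delta_1}.
\]
On $\mathcal E$, comparing the objective values of $\widehat M$ and $M$ gives
\[
    \tfrac12\norm\Delta_\Gamma^2\le\tfrac\lambda2\nunorm\Delta+\lambda\big(\nunorm M-\nunorm{\widehat M}\big)\le-\tfrac\lambda2\nunorm\Delta+2\sqrt{2r}\,\lambda\fnorm\Delta .
\]
Consequently,
\begin{equation}
\label{eq:cone}
    \norm\Delta_\Gamma^2\le6\lambda\sqrt r\fnorm\Delta,\qquad\nunorm\Delta\le6\sqrt r\fnorm\Delta .
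\end{equation}
These inequalities also hold for a feasible point whose objective is within $\lambda/10$ of the optimum, unless $\fnorm\Delta\le1$. An approximate solution of~\eqref{eq:program} is therefore sufficient.

\paragraph{Error on the whole matrix.} Write $Q(\Delta)=\norm\Delta_\K^2-\frac2p\norm\Delta_\Gamma^2$. On $\mathcal E$, inequality~\eqref{eq:transfer} with $B=\K^c$ and~\eqref{eq:cone} yield
\begin{align*}
    \fnorm\Delta^2&=\norm\Delta_{\K^c}^2+\frac2p\norm\Delta_\Gamma^2+Q(\Delta)\\
    &\le\frac3p\norm\Delta_\Gamma^2+\dis(\Gamma,\K^c)\maxnorm\Delta\nunorm\Delta+Q(\Delta)
    \le\Lambda\fnorm\Delta+Q(\Delta),
\end{align*}
where
\[
    \Lambda=\frac{18\lambda\sqrt r}{p}+12r\dis(\Gamma,\K^c).
\]
Let $V=\fnorm\Delta$ if $\mathcal E$ holds and $\fnorm\Delta>2\Lambda$, and let $V=0$ otherwise. If $V\ge s>0$, then $Q(\Delta)\ge\fnorm\Delta^2/2$. The rescaled matrix $s\Delta/\fnorm\Delta$ then shows that $Z_\K(6\sqrt rs)\ge s^2/2$.

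The set $\K$ is always one of at most two predictable sets: $[n]^2$, or the output of $\Thin(\Omega,q)$ when $q<1/16$. Applying Lemma~\ref{lem:predictable} and Markov's inequality to each of them, we get
\[
    \Prob(V\ge s)\le\big(C\sqrt{rn/p}\,/\,s\big)^4\quad\text{for all }s>0 .
\]
Integrating gives $\E V^2\lesssim rn/p$. Since $\fnorm\Delta^2\le4n^2$ always,
\begin{equation}
\label{eq:almost}
    \E\fnorm\Delta^2\le4\E\Lambda^2+\E V^2+4n^2\,\Prob(\mathcal E^c)\lesssim\E\Lambda^2+rn/p .
\end{equation}

\paragraph{Bounding $\Lambda$.} Condition on $\Omega$. If $\deg(\Omega)\le16qn$, then $\Gamma=\Omega$ and $\dis(\Gamma,\K^c)=0$, so $\Lambda^2\lesssim rp^{-2}(\deg(\Omega)+\log n)$. Otherwise, Theorem~\ref{thm:thinning} and $q^2=p^2r$ give
\[
    \E[\Lambda^2\mid\Omega]\lesssim\frac r{p^2}(qn+\log n)+\frac{r^2n}q\lesssim\frac r{p^2}(qn+\log n).
\]
In both cases, $\E[\Lambda^2\mid\Omega]\lesssim rp^{-2}\big(\min\{\deg(\Omega),qn\}+\log n\big)$. By Fact~\ref{fact:degree} and $np\ge\log n$, we have $\E\deg(\Omega)\lesssim\kappa np$. Therefore $\E\Lambda^2\lesssim(rn/p)\min\{\kappa,\sqrt r\}$. Substituting into~\eqref{eq:almost} and dividing by $n^2$ completes the proof. \qed

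\subsection{Proof of Theorem~\ref{thm:lower}}
\label{appen:lower}

\paragraph{The instance.} Let $h$ be the power of two with $r/4<h\le r/2$. Let $H\in\{\pm1\}^{h\times h}$ be a Hadamard matrix, so that $\opnorm H=\sqrt h$. Set
\[
    \kappa_0=\min\Big\{\frac{\kappa+1}2,\sqrt h\Big\},\qquad\bar p=\kappa_0p,\qquad\tau^2=\frac{2p}{\kappa_0h},\qquad\rho^2=\min\Big\{\frac14,\frac1{32n\tau^2}\Big\}.
\]
The hypothesis on $p$ implies $\bar p\le1/2$.

Let $\Theta=(\{\pm1\}\times[h])^2$, with the uniform measure. For $\theta=(s,a,t,b)$ and $\theta'=(s',a',t',b')$, define the kernels
\[
    A(\theta,\theta')=ss'H_{aa'},\qquad B(\theta,\theta')=tt'H_{bb'},\qquad T_1=\frac{A+B}2,\qquad T_2=A\circ B .
\]
Both $T_1$ and $T_2$ are bounded by one and have mean zero in each argument. As operators on $L^2(\Theta)$, $A$ and $B$ have norm $h^{-1/2}$, and $T_2$ is the tensor product of two kernels of that norm. The operator norms of $T_1$ and $T_2$ are thus at most $\nu_1=h^{-1/2}$ and $\nu_2=h^{-1}$.

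View the rows and columns as the $2n$ vertices of a complete bipartite graph, and the locations as its edges. Give each vertex $v$ an independent label $\theta_v$, uniform on $\Theta$, and an independent indicator $z_v\sim\operatorname{Bernoulli}(\rho)$. For the edge $e$ joining row $v$ to column $v'$, put
\[
    M_e=z_vz_{v'}T_1(\theta_v,\theta_{v'}),\qquad N_e=z_vz_{v'}T_2(\theta_v,\theta_{v'}),\qquad p_e=\bar p-(\bar p-p)N_e .
\]
Given these latent variables, let the responses $Y_e\in\{\pm1\}$ be independent with means $M_e$.

Every such instance belongs to our model. We have $\operatorname{rank}(M)\le2h\le r$, $\norm M_\infty\le1$ and $p\le p_e\le2\bar p-p\le\min\{\kappa p,1\}$. The noise condition follows from Hoeffding's lemma.

\paragraph{A basis.} The data at $e$ are encoded by $X_e=\one\{e\in\Omega\}Y_e\in\{0,\pm1\}$. If an endpoint of $e$ has $z_v=0$, then $X_e$ follows the \emph{null law}: it is a uniform sign with probability $\bar p$, and zero otherwise. The functions
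\[
    \phi_0(x)=1,\qquad\phi_1(x)=\frac x{\sqrt{\bar p}},\qquad\phi_2(x)=\frac{\bar p-x^2}{\sqrt{\bar p(1-\bar p)}}
\]
form an orthonormal basis under the null law. If $M_e\ne0$, then $N_e=1$ and $p_e=p$. Hence, given the latent variables, $\phi_1(X_e)$ has mean $\beta_1M_e$ and $\phi_2(X_e)$ has mean $\beta_2N_e$, where
\[
    \beta_1=\frac p{\sqrt{\bar p}},\qquad\beta_2=\frac{\bar p-p}{\sqrt{\bar p(1-\bar p)}}\le\sqrt{2\bar p}.
\]
Since $\kappa_0^2\le h$, we have
\begin{equation}
\label{eq:tau}
    \beta_1^2\nu_1^2=\frac p{\kappa_0h}\le\tau^2,\qquad\beta_2^2\nu_2^2\le\frac{2\kappa_0p}{h^2}\le\tau^2 .
\end{equation}
A \emph{labeled graph} $\alpha$ is a set of edges, each with a label $\alpha_e\in\{1,2\}$. We write $|\alpha|$ for its number of edges, and $\phi_\alpha=\prod_{e\in\alpha}\phi_{\alpha_e}(X_e)$. The functions of degree at most $k$ are spanned by the $\phi_\alpha$ with $|\alpha|\le k$.

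\paragraph{A dual certificate.} Fix a location $e_0$. Let $\alpha+e_0$ be the multigraph obtained by adding a copy of $e_0$ to $\alpha$, and let $V(\alpha)$ be its set of endpoints. Call $\alpha$ \emph{rooted} if $\alpha+e_0$ is connected. Define $\mu_\alpha=\E[M_{e_0}\phi_\alpha]$. The following lemma adapts the argument of~\cite{sohnwein25}.

\begin{lem}
\label{lem:dual}
Every $f$ of degree at most $k$ satisfies
\[
    \E(f-M_{e_0})^2\ge\frac{\rho^2}2-\sum_{\alpha\text{ rooted},\ |\alpha|\le k}2^{|V(\alpha)|}\mu_\alpha^2 .
\]
\end{lem}

\begin{proof}
For rooted $\alpha$, let $\psi_\alpha=\phi_\alpha\prod_{v\in V(\alpha)}\frac{1-z_v}{1-\rho}$. For any labeled graph $\gamma$, let $\gamma_0$ consist of its edges in the component of $\gamma+e_0$ that contains $e_0$.

Condition on $z_v=0$ for all $v\in V(\alpha)$. The data on the edges touching $V(\alpha)$ are then independent with the null law. They are also independent of the remaining data, whose law is unchanged. So $\E[\psi_\alpha\phi_\gamma]$ vanishes unless $\gamma$ agrees with $\alpha$ on all edges touching $V(\alpha)$, which happens exactly when $\gamma_0=\alpha$. This gives
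\[
    \E[\psi_\alpha\phi_\gamma]=\one\{\alpha=\gamma_0\}\,\E\phi_{\gamma\setminus\gamma_0}.
\]
On the other hand, $\gamma\setminus\gamma_0$ does not touch $V(\gamma_0)$, so $\E[M_{e_0}\phi_\gamma]=\mu_{\gamma_0}\E\phi_{\gamma\setminus\gamma_0}$. Let $\Psi=\sum\mu_\alpha\psi_\alpha$, summed over rooted $\alpha$ with $|\alpha|\le k$. It follows that $\E[\Psi f]=\E[M_{e_0}f]$ for every $f$ of degree at most $k$, and hence
\[
    \E(f-M_{e_0})^2=\E(f-\Psi)^2+\E M_{e_0}^2-\E\Psi^2\ge\E M_{e_0}^2-\E\Psi^2 .
\]
Conditioning on $z_v=0$ throughout $V(\alpha)\cup V(\alpha')$ shows that $\E[\psi_\alpha\psi_{\alpha'}]=\one\{\alpha=\alpha'\}(1-\rho)^{-|V(\alpha)|}$. It remains to use $\rho\le1/2$ and $\E M_{e_0}^2=\rho^2/2$.
\end{proof}

\begin{lem}
\label{lem:coefficient}
Let $\alpha$ be rooted, with $m$ edges and $|V(\alpha)|=v$, and put $x=m+1-v$. If $\mu_\alpha\ne0$, then $x\ge0$ and $|\mu_\alpha|\le\rho^v\tau^mh^{6x+2}$.
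\end{lem}

\begin{proof}
Write $T_\ell(e)$ for the kernel evaluated at the labels of the endpoints of $e$. Averaging over the data and the indicators gives
\[
    \mu_\alpha=\rho^v\Big(\prod_{e\in\alpha}\beta_{\alpha_e}\Big)\,\E_\theta\Big[T_1(e_0)\prod_{e\in\alpha}T_{\alpha_e}(e)\Big].
\]
This is zero if $\alpha+e_0$ has a vertex of degree one, because the kernels have mean zero in each argument. Otherwise all degrees are at least two, and their excesses over two sum to $2x$. So $x\ge0$, and at most $2x$ vertices have degree three or more.

Mark these vertices and the two endpoints of $e_0$. Since $\alpha+e_0$ is connected, its edges split into paths, possibly closed, with marked ends and unmarked interiors. Suppressing a vertex of degree two preserves the number of edges minus the number of vertices. There are therefore at most $(2x+2)+x$ paths. One of them is the added edge $e_0$, so at most $3x+1$ lie in $\alpha$.

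Given the labels of the marked vertices, the expectation factors over the paths. A path with one edge contributes at most one in absolute value. A longer path contributes an inner product of the form $\ip{f_1,\mathcal Tf_2}$ in $L^2(\Theta)$. Here $f_1$ and $f_2$ come from the two end edges and are bounded by one, and $\mathcal T$ is the composition of the kernels of the middle edges or their transposes. Since $\nu_1,\nu_2\ge1/h$, in both cases a path of $\alpha$ contributes at most $h^2\prod\nu_{\alpha_e}$, with the product over all of its edges. Multiplying over the paths and using~\eqref{eq:tau} proves the bound.
\end{proof}

\paragraph{Counting.} Fix $v\ge2$ and $x\ge0$, so that $m=(v-2)+(x+1)$. We count the rooted $\alpha$ with these parameters and with $m\le k$.

First choose a spanning tree of $\alpha+e_0$ that contains the added edge. It can be encoded by a plane tree on $v$ vertices whose root and first child are the endpoints of $e_0$, together with an index in $[n]$ for each other vertex. This gives at most $4^vn^{v-2}$ choices. Each of the other $x+1$ edges has at most $v^2/4\le k^2$ choices, since $v\le m+1\le2k$. The edge labels have $2^m$ choices.

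By Lemma~\ref{lem:coefficient}, the sum in Lemma~\ref{lem:dual} is therefore at most
\[
    \sum_{v\ge2}\sum_{x\ge0}8^vn^{v-2}k^{2(x+1)}2^m\rho^{2v}\tau^{2m}h^{12x+4}
    \le64\rho^4\sum_{v\ge2}\big(16n\rho^2\tau^2\big)^{v-2}\sum_{x\ge0}\big(2k^2\tau^2h^{12}\big)^{x+1}.
\]
The choice of $\rho$ gives $16n\rho^2\tau^2\le1/2$. The hypothesis on $p$ and $h\le r/2$ give $2k^2\tau^2h^{12}\le4k^2ph^{11}\le2^{-9}$. The last display is thus at most $64\rho^4\cdot2\cdot2^{-8}=\rho^4/2\le\rho^2/8$.

Lemma~\ref{lem:dual} now shows that the error at $e_0$ is at least
\[
    \frac{\rho^2}4=\min\Big\{\frac1{16},\frac{\kappa_0h}{256\,np}\Big\}.
\]
Finally, $h>r/4$ and $\kappa_0\ge\frac12\min\{\kappa,\sqrt r\}$. Averaging over $e_0$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:benchmark}}
\label{appen:benchmark}

Round the factors in a singular value decomposition to a grid of inverse polynomial width. This shows that the class of matrices of rank at most $r$ with entries in $[-1,1]$ contains a $1$-net $\mathcal N$ in Frobenius norm with $\log|\mathcal N|\lesssim rn\log n$. Let $\widetilde M$ minimize $\norm{Y-X}_\Omega^2$ over $X\in\mathcal N$, and write $\ell(X)=\norm{Y-X}_\Omega^2-\norm{Y-M}_\Omega^2$.

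For a fixed $X\in\mathcal N$, put $\Delta=X-M$. The noise assumption and $|\Delta_e|\le2$ give
\[
    \E\exp(-\ell(X)/4)\le\prod_e\Big(1-p_e+p_e\exp(-\Delta_e^2/8)\Big)\le\exp\big(-p\fnorm\Delta^2/16\big).
\]
Summing over the net and applying Jensen's inequality, we obtain
\[
    \frac p{16}\,\E\fnorm{\widetilde M-M}^2\le\log|\mathcal N|+\frac14\E\ell(\widetilde M).
\]
If $M'\in\mathcal N$ is the point nearest to $M$, then $\E\ell(\widetilde M)\le\E\ell(M')\le\fnorm{M'-M}^2\le1$. The claim follows. \qed

\end{document}
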